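Claude

*Autonomous unpublished manuscript*

A NONEXPANSIVE DESCENT FLOW FOR SEMISTRICTLY QUASICONVEX AND OTHER ACCESSIBLE FUNCTIONS ON HILBERT SPACES

**Abstract.** Let $f$ be a proper lower semicontinuous quasiconvex function on a Hilbert space, with adjusted normal operator $N^a$. A derivative-free form of the inclusion $-\dot v\in N^a(v)$ is shown to be well posed when $f$ is "accessible". This class contains all semistrictly quasiconvex functions. It also contains all functions whose sublevel sets above the infimum have interior points, flat parts being allowed. From each point of the domain there starts a weakly continuous descent curve along which $f$ tends to its infimum, and this curve is unique up to parametrization. These curves define commuting nonexpansive retractions onto the adjusted sublevel sets. No compactness is needed, and the curves may be nowhere rectifiable. Successive projections converge to the curve on every initial arc where it is norm continuous. Without accessibility, uniqueness and convergence can both fail, even for a function with compact sublevel sets and no flat part.

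**Key words.** Quasiconvexity, normal operator, adjusted sublevel set, gradient flow, sweeping process, nonexpansive retraction.

**AMS subject classifications.** Primary: 49J52; Secondary: 34G25, 47H09, 26B25, 90C26.

**1. Introduction.** Let $H$ be a real Hilbert space and let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous (lsc) and quasiconvex. Aussel and Hadjisavvas [2] associated with $f$ the operator $N^a$ of normal cones to its adjusted sublevel sets. This operator plays the role of the subdifferential in quasiconvex programming, and a counterpart of Rockafellar's integration theorem is now available for normal cone operators [9]. Our subject is the counterpart of another basic theorem of convex analysis. By the work of Kōmura [12] and Brezis [4], the subdifferential of *every* proper lsc convex function generates a nonexpansive flow. Its trajectories minimize the function, and they converge weakly to a minimizer if there is one [5]. We ask whether $N^a$ does the same. Since its values are cones, the question concerns the trajectories and not their speed.

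In $\mathbb R^n$, descent curves of nested convex sets are well understood. Manselli and Pucci [14] bounded their length. Longinetti, Manselli and Venturi [13] proved existence, uniqueness and stability, and Daniilidis, Drusvyatskiy and Lewis [7] constructed the curves by successive projections; see also [8]. In Hilbert spaces one can use Moreau's sweeping process, provided the sets move with bounded variation [16] or have interior points [15]. For smooth functions one can use the gradient equation [11], but its solutions stop at critical points.

All these constructions produce locally rectifiable curves. In infinite dimensions, however, there may be no such curve: for a semistrictly quasiconvex function with compact sublevel sets, every absolutely continuous solution starting at a given nonminimal point can be constant (Example 3.1). Moreover, sublevel sets of energies on $L^2$ usually have empty interior. A theorem as general as the convex one therefore cannot rely on an estimate of length.

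In section 2 we define descent curves without derivatives and introduce accessible functions. Every lsc semistrictly quasiconvex function is accessible, and so is every function satisfying the interiority assumption of [2]. Section 3 contains the main result: an accessible function generates a unique nonexpansive descent flow, which crosses all flat parts and minimizes $f$. As in [6], the proof compares two approximate solutions. Errors are absorbed by slightly dilating the sets, a device used by Fukao and Kenmochi [10] under a uniform continuity assumption on the moving set. No uniformity is available here, so the step is adapted to each point and the construction is transfinite.

In section 4 we prove that, for accessible functions, successive projections converge to the flow as long as it is norm continuous. We then construct a function, with compact sublevel sets and no flat part, for which they diverge. Thus the theory does not extend to all lsc quasiconvex functions. Whether minimizing descent curves always *exist* without accessibility is not settled here.

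**2. Definitions and basic properties.** Throughout, $f$ is proper, lsc and quasiconvex. Weak convergence is denoted by $\rightharpoonup$, and the projection onto a closed convex set $C$ by $P_C$. We set $S_\lambda=\{y: f(y)\le\lambda\}$, $S^<_\lambda=\{y:f(y)<\lambda\}$ and, for $x\in\operatorname{dom}f\setminus\arg\min f$, $\rho_x=\operatorname{dist}(x,S^<_{f(x)})$. Following [2],
$$S^a(x)=\{y\in S_{f(x)}:\operatorname{dist}(y,S^<_{f(x)})\le\rho_x\}$$
for such $x$, while $S^a(x)=\arg\min f$ if $x$ is a minimizer. The adjusted normal operator is
$$N^a(x)=\{x^*\in H:\langle x^*,y-x\rangle\le0,\ \forall y\in S^a(x)\}.$$

The adjusted sublevel sets are totally ordered by inclusion (cf. [1]). We embed them in a chain without gaps. Let $I$ be the set of pairs $(\lambda,r)$ with $\inf f<\lambda<+\infty$ and $0\le r\le+\infty$, ordered by
$$(\lambda,r)<(\lambda',r')\iff\lambda>\lambda',\ \text{ or }\ \lambda=\lambda'\text{ and }r>r'.$$
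If $\arg\min f\ne\emptyset$, we add to $I$ a greatest element $\omega$. Put
$$C_{(\lambda,r)}=\{y\in S_\lambda:\operatorname{dist}(y,S_\lambda^<)\le r\},\qquad C_\omega=\arg\min f.$$
The order of $I$ is dense, and every nonempty subset that is bounded above has a supremum. In particular, intervals $[a,b]\subseteq I$ are compact in the order topology. The letters $a,b,s,t$ will denote elements of $I$, and $\sigma,\tau$ real numbers.

For $x\in\operatorname{dom}f$, let $\iota(x)=(f(x),\rho_x)$ if $x$ is not a minimizer, and $\iota(x)=\omega$ otherwise. It follows directly from the definitions that the sets $C_t$ are nonempty, closed, convex and nonincreasing in $t$, and that
$$C_t=\bigcap_{s<t}C_s,\qquad x\in C_t\iff t\le\iota(x),\qquad S^a(x)=C_{\iota(x)}.\tag{2.1}$$

DEFINITION 2.1. *Let $J$ be a real interval with least element $0$. A weakly continuous map $v:J\to\operatorname{dom}f$ is a* descent curve *if*
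$$\|v(\tau)-y\|\le\|v(\sigma)-y\|\qquad\text{for all }\sigma\le\tau\text{ and }y\in S^a(v(\tau)).$$

A condition of this type was used in $\mathbb R^n$ in [13]. Taking $y=v(\sigma)$, we see that
$$\sigma\le\tau\ \text{ and }\ \iota(v(\sigma))\ge\iota(v(\tau))\ \Longrightarrow\ v(\sigma)=v(\tau).\tag{2.2}$$
Hence $\iota\circ v$ is nondecreasing and $f\circ v$ is nonincreasing. The next proposition shows that descent curves are the weak solutions of the inclusion governed by $N^a$.

PROPOSITION 2.2. *A locally absolutely continuous map $v:J\to\operatorname{dom}f$ is a descent curve if and only if*
$$-\dot v(\tau)\in N^a(v(\tau))\quad\text{for almost every }\tau.\tag{2.3}$$

*Proof.* Let $v$ be a descent curve, differentiable at $\tau>0$, and let $y\in S^a(v(\tau))$. On $[0,\tau]$ the function $\|v(\cdot)-y\|^2$ is minimal at $\tau$. Thus $\langle\dot v(\tau),v(\tau)-y\rangle\le0$, which gives (2.3).

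Conversely, assume (2.3) and fix $t\in I$. The derivative of $\frac12\operatorname{dist}(v,C_t)^2$ is $\langle\dot v,v-P_{C_t}v\rangle$ almost everywhere. It is nonpositive, because $v(\tau)\notin C_t$ implies $C_t\subseteq S^a(v(\tau))$. So $v$ never leaves a set $C_t$ that it has entered. Consequently, any $y\in S^a(v(\tau))$ belongs to $S^a(v(\sigma))$ for all $\sigma\le\tau$. By (2.3), $\|v(\cdot)-y\|^2$ is then nonincreasing on $[0,\tau]$. □

DEFINITION 2.3. *The function $f$ is* accessible *if there is a countable set $Z\subseteq H$ with the following property: for every $x\in\operatorname{dom}f$ which is not a local minimizer, there exists $z\in Z$ such that $f<f(x)$ on the segment $]x,z]$.*

Nothing is required at local minimizers, so flat parts are not restricted. Recall that $f$ is *semistrictly quasiconvex* if $f(y)<f(x)<+\infty$ implies $f<f(x)$ on $]x,y]$. Convex functions have this property, as do quotients of a nonnegative convex function by a positive concave one.

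PROPOSITION 2.4. *The function $f$ is accessible in each of the following cases:*

*i) $f$ is semistrictly quasiconvex.*

*ii) $f$ equals a quasiconvex function $g$ on a closed convex set $K$ and $+\infty$ elsewhere, and $K\cap\operatorname{int}\{g\le\lambda\}\ne\emptyset$ for all $\lambda>\inf f$.*

*iii) $\operatorname{dom}f$ lies in a reflexive Banach space $X$ continuously embedded in $H$ and, for all $\lambda>\inf f$, the set $S_\lambda$ has nonempty interior in $X$ and its $H$-bounded subsets are $X$-bounded.*

*iv) $H$ is finite-dimensional.*

*Proof.* In case i), take for $Z$ a minimizing sequence. For the other cases, recall that $]x,z]\subseteq A$ whenever $A$ is convex, $x\in\overline A$ and $z\in\operatorname{int}A$. Fix $\lambda_n\downarrow\inf f$, and note that a point $x\in\operatorname{dom}f$ which is not a local minimizer is the limit of a sequence in $S^<_{f(x)}$.

In case ii), let $Z$ consist of one point of each set $K\cap\operatorname{int}\{g\le\lambda_n\}$, and use $A=\{g<f(x)\}$.

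In case iii), let $Z$ consist of one $X$-interior point of each $S_{\lambda_n}$. The sequence approaching $x$ is bounded in $X$, so it has a subsequence converging weakly in $X$, necessarily to $x$. Hence $x$ belongs to the $X$-closure of the convex set $A=S^<_{f(x)}$.

In case iv), the sets $S^<_\lambda$ have only finitely many different affine hulls. Take $Z$ dense in each of them and use relative interiors. □

For $K=H$, case ii) is the interiority assumption of [2]. It also covers the minimization of any continuous real-valued quasiconvex function over any closed convex set.

We will repeatedly use the following induction principle on $I$.

LEMMA 2.5. *Let $\Phi:[a,b]\to\mathbb R$. Suppose that for every $s\in[a,b[$ there is $t\in\,]s,b]$ with $\Phi\le\Phi(s)$ on $[s,t]$. Suppose also that $\Phi(t)\le\sup_{a\le s<t}\Phi(s)$ for every $t\in\,]a,b]$. Then $\Phi\le\Phi(a)$ on $[a,b]$.*

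*Proof.* Let $t^*$ be the supremum of those $t$ for which $\Phi\le\Phi(a)$ on $[a,t]$. The second assumption gives $\Phi(t^*)\le\Phi(a)$, and the first then excludes $t^*<b$. □

**3. The descent flow.** We now state the main result.

THEOREM 3.1. *Let $f$ be a proper, lsc, quasiconvex and accessible function on a Hilbert space. There exist nonexpansive retractions $R_t:\operatorname{dom}f\to C_t$, $t\in I$, with the following properties.*

*i) $R_tR_s=R_sR_t=R_t$ for $s\le t$, and $t\mapsto R_tx$ is weakly continuous for every $x$.*

*ii) Every descent curve $v$ with $v(0)=x$ satisfies, for all $\tau$,*
$$v(\tau)=R_{\iota(v(\tau))}x,\qquad v([0,\tau])=\{R_tx:t\le\iota(v(\tau))\}.$$

*iii) For every $x\in\operatorname{dom}f$ there is a descent curve $v:[0,+\infty[\,\to\operatorname{dom}f$ with $v(0)=x$ and range $\{R_tx:t\in I\}$, such that $f(v(\tau))\to\inf f$. If $f$ has a minimizer, $v$ ends at the minimizer $R_\omega x$. Otherwise $\|v(\tau)\|\to+\infty$.*

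By ii), all descent curves starting at $x$ run along the same path, in the same order. Also, any two descent curves $v,\tilde v$ satisfy
$$S^a(v(\tau))=S^a(\tilde v(\sigma))\ \Longrightarrow\ \|v(\tau)-\tilde v(\sigma)\|\le\|v(0)-\tilde v(0)\|.$$

The proof requires some notation and four lemmas, in which $f$ is assumed accessible. Enlarge $Z$ by a minimizing sequence, and by a minimizer if there is one, so that $Z$ meets every $C_t$. Write $Z=\{z_k:k\ge1\}$ and set $w_k=2^{-k}(1+\|z_k\|^2)^{-1}$. For $\delta>0$ define
$$C_t^\delta=\bigcup_{k:\,z_k\in C_t}\big(z_k+(1+\delta w_k)(C_t-z_k)\big).$$
This set contains $C_t$. It is nonincreasing in $t$ and nondecreasing in $\delta$.

LEMMA 3.2. *Let $s<b$, $x\in C_s$ and $\delta>0$. Then $x\in C_t^\delta$ for some $t\in\,]s,b]$.*

*Proof.* This is clear if $\iota(x)>s$, so let $s=\iota(x)=(\lambda,\rho_x)$. If $\rho_x>0$, choose any $z_k\in S^<_\lambda$. If $\rho_x=0$, then $x$ is not a local minimizer, and we choose $z_k$ as in Definition 2.3. Put
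$$y=\frac{x+\delta w_kz_k}{1+\delta w_k}\in S_\lambda .$$
In the first case, convexity of the distance gives $\operatorname{dist}(y,S_\lambda^<)<\rho_x$. In the second case $f(y)<\lambda$. Thus $\iota(y)>s$ and $\iota(z_k)>s$ in both cases, and $t=\min\{\iota(y),\iota(z_k),b\}$ has the required property. □

Call $u:[a,b]\to H$ a *Fejér map* if
$$\|u(t)-y\|\le\|u(s)-y\|\qquad\text{for all }s\le t\text{ and }y\in C_t.$$
We do not require $u(t)\in C_t$. For such a map, set
$$e_u(t)=\sum_{k:\,z_k\in C_t}w_k\|u(t)-z_k\|^2 .$$
Each term is nonincreasing in $t$ until it leaves the sum. Hence $e_u$ is nonincreasing. Since $\|x-z\|^2\le(1+\|x\|^2)(1+\|z\|^2)$, we have $0\le e_u\le1+\|u(a)\|^2$.

LEMMA 3.3. *If $u$ is a Fejér map, $s\le t$ and $y\in C_t^\delta$, then*
$$\|u(t)-y\|^2-\|u(s)-y\|^2\le\delta\,(e_u(s)-e_u(t)).$$

*Proof.* The function $G(y)=\|u(t)-y\|^2-\|u(s)-y\|^2$ is affine, and it is nonpositive on $C_t$. Write $y=(1+\delta w_k)c-\delta w_kz_k$ with $c,z_k\in C_t$. Then
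$$G(y)\le-\delta w_kG(z_k)\le\delta(e_u(s)-e_u(t)).\qquad\square$$

The choice $y=u(s)$ shows that, for $s\le t$,
$$u(s)\in C_t^\delta\ \Longrightarrow\ \|u(t)-u(s)\|^2\le\delta\,(e_u(s)-e_u(t)).\tag{3.1}$$

A Fejér map $u$ on $[a,b]$ will be called an *orbit* if $u(t)\in C_t$ for all $t$ and $u$ is weakly left continuous. It will be called a *$\delta$-orbit* if

(A) $u(t)\in C_t^\delta$ for all $t$, and for each $s<b$ there is $t\in\,]s,b]$ with $u(s)\in C_t^\delta$;

(B) for each $t>a$, either $u(s)\rightharpoonup u(t)$ as $s\uparrow t$, or $u(s)\in C_t^\delta$ for some $s\in[a,t[$.

By Lemma 3.2, an orbit is a $\delta$-orbit for every $\delta>0$. By (3.1) it is then right continuous in norm, and hence weakly continuous.

LEMMA 3.4. *If $u$ and $\tilde u$ are $\delta$-orbits on $[a,b]$, then for all $t$*
$$\|u(t)-\tilde u(t)\|^2\le\|u(a)-\tilde u(a)\|^2+\delta\,\big(2+\|u(a)\|^2+\|\tilde u(a)\|^2\big).$$

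*Proof.* Put $\Phi=\|u-\tilde u\|^2+\delta(e_u+e_{\tilde u})$. Suppose that $s\le t$ and $u(s)\in C_t^\delta$. Apply Lemma 3.3 to $u$ with $y=\tilde u(t)$, and to $\tilde u$ with $y=u(s)$:
$$\begin{aligned}\|u(t)-\tilde u(t)\|^2-\|u(s)-\tilde u(t)\|^2&\le\delta(e_u(s)-e_u(t)),\\ \|u(s)-\tilde u(t)\|^2-\|u(s)-\tilde u(s)\|^2&\le\delta(e_{\tilde u}(s)-e_{\tilde u}(t)).\end{aligned}$$
Adding these gives $\Phi(t)\le\Phi(s)$. By symmetry, the same holds if $\tilde u(s)\in C_t^\delta$.

In view of (A), this proves the first assumption of Lemma 2.5. It also proves the second assumption at every $t$ where one of the two maps satisfies the second alternative in (B). At any other $t>a$ both maps are weakly left continuous. There, weak lower semicontinuity of the norm and monotonicity of $e_u,e_{\tilde u}$ give $\Phi(t)\le\liminf_{s\uparrow t}\Phi(s)$. Therefore $\Phi\le\Phi(a)$. □

LEMMA 3.5. *For every $a\le b$ and $x\in C_a$ there is exactly one orbit $u$ on $[a,b]$ with $u(a)=x$. Any two orbits on $[a,b]$ satisfy $\|u(t)-\tilde u(t)\|\le\|u(a)-\tilde u(a)\|$.*

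*Proof.* The inequality, and with it uniqueness, follows from Lemma 3.4 as $\delta\to0$.

To prove existence, fix $\delta>0$. By transfinite recursion we define strictly increasing indices $t_\alpha\in[a,b]$ and points $x_\alpha\in C_{t_\alpha}$ such that
$$\|x_\alpha-y\|\le\|x_\beta-y\|\qquad\text{for all }\beta\le\alpha\text{ and }y\in C_{t_\alpha}.\tag{3.2}$$
Start with $t_0=a$ and $x_0=x$. If $t_\alpha<b$, use Lemma 3.2 to choose $t_{\alpha+1}\in\,]t_\alpha,b]$ with $x_\alpha\in C^\delta_{t_{\alpha+1}}$. Let $x_{\alpha+1}$ be the projection of $x_\alpha$ onto $C_{t_{\alpha+1}}$. This preserves (3.2).

If $\alpha$ is a limit ordinal, put $t_\alpha=\sup_{\beta<\alpha}t_\beta$. The net $(x_\beta)_{\beta<\alpha}$ converges weakly, by Opial's argument [17]. Indeed, $\|x_\beta-y\|$ is nonincreasing in $\beta$ for each $y\in C_{t_\alpha}$, so the net is bounded. By (2.1), its weak cluster points lie in $\bigcap_{\beta<\alpha}C_{t_\beta}=C_{t_\alpha}$. If $p$ and $q$ are two of them, then $\|x_\beta-p\|^2-\|x_\beta-q\|^2$ converges. Hence $\langle x_\beta,p-q\rangle$ converges, so $\langle p,p-q\rangle=\langle q,p-q\rangle$ and $p=q$. Let $x_\alpha$ be the weak limit. Then (3.2) follows from weak lower semicontinuity of the norm.

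For reasons of cardinality the recursion stops, at an ordinal $\gamma$ with $t_\gamma=b$. The intervals $[t_\alpha,t_{\alpha+1}[$ cover $[a,b[$. Define $u_\delta=x_\alpha$ on $[t_\alpha,t_{\alpha+1}[$ and $u_\delta(b)=x_\gamma$. By (3.2) this is a Fejér map, and (A) holds by construction. The first alternative of (B) holds at $t_\alpha$ when $\alpha$ is a limit ordinal. Every other $t>a$ lies in some $]t_\alpha,t_{\alpha+1}]$, and there the second alternative holds with $s=t_\alpha$. Thus $u_\delta$ is a $\delta$-orbit.

Set $\eta_\delta=(\delta(1+\|x\|^2))^{1/2}$. By (3.1), $\|x_{\alpha+1}-x_\alpha\|\le\eta_\delta$ for all $\alpha<\gamma$. Consequently $\operatorname{dist}(u_\delta(t),C_t)\le\eta_\delta$ for all $t$. Moreover, at each $t>a$ the map $u_\delta$ has a weak left limit within $\eta_\delta$ of $u_\delta(t)$.

For $\delta'\le\delta$, the map $u_{\delta'}$ is also a $\delta$-orbit, so Lemma 3.4 gives $\|u_\delta-u_{\delta'}\|\le\sqrt2\,\eta_\delta$ on $[a,b]$. Hence $u_\delta$ converges uniformly, as $\delta\to0$, to a Fejér map $u$ with $u(a)=x$. By the preceding paragraph, $u(t)\in C_t$ for all $t$ and $u$ is weakly left continuous. □

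*Proof.* (of Theorem 3.1) Given $x\in\operatorname{dom}f$ and $t\in I$, choose $a\le\min\{t,\iota(x)\}$. Let $R_tx=u(t)$, where $u$ is the orbit on $[a,t]$ with $u(a)=x$. This does not depend on $a$, since restrictions of orbits are orbits and $u(s)=x$ as long as $x\in C_s$. By Lemma 3.5, the maps $R_t$ are nonexpansive retractions and satisfy i).

*ii)* Fix $\tau$, and put $a=\iota(x)$ and $b=\iota(v(\tau))$. For $t\in[a,b]$, let $\theta(t)$ be the least $\sigma\in[0,\tau]$ with $v(\sigma)\in C_t$. It exists because $C_t$ is weakly closed. We claim that $u=v\circ\theta$ is an orbit.

Let $s\le t$ with $\theta(s)<\theta(t)$, and let $y\in C_t$. For $\theta(s)\le\sigma<\theta(t)$ we have $\iota(v(\sigma))<t$, so $y\in S^a(v(\sigma))$ and $\|v(\sigma)-y\|\le\|u(s)-y\|$. Letting $\sigma\uparrow\theta(t)$ shows that $u$ is a Fejér map. Next, let $t>a$ and $\sigma^*=\sup_{s<t}\theta(s)\le\theta(t)$. Since $\iota\circ v$ is nondecreasing, $v(\sigma^*)\in\bigcap_{s<t}C_s=C_t$. Hence $\sigma^*=\theta(t)$, and $u$ is weakly left continuous. This proves the claim, so $u(t)=R_tx$.

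Finally, if $\sigma\le\tau$ and $t=\iota(v(\sigma))$, then $\theta(t)\le\sigma$, and (2.2) gives $v(\sigma)=u(t)$. Both equalities in ii) follow.

*iii)* Put $a=\iota(x)$ and $u(t)=R_tx$ for $t\ge a$. We have to parametrize $u$ by a real variable. Note first that $u$ is constant on any interval $[s,t]$ where $e_u$ is constant. This follows from Lemma 2.5 applied to $\|u(\cdot)-u(s)\|$, using (3.1) on the right and weak continuity on the left.

If $f$ has a minimizer, let $\varphi(t)=e_u(a)-e_u(t)$. Otherwise choose a cofinal sequence $a<b_1<b_2<\cdots$ in $I$ and let
$$\varphi(t)=e_u(a)-e_u(t)+\operatorname{card}\{n:b_n\le t\}.$$
For $\tau\ge0$ define $T(\tau)=\sup\{t\ge a:\varphi(t)\le\tau\}$ and $v(\tau)=u(T(\tau))$. The map $T$ is nondecreasing and right continuous. Let $T^-(\tau)$ be its left limit, with $T^-(0)=a$.

On $]T^-(\tau),T(\tau)[$ the function $\varphi$ equals $\tau$, so $e_u$ and $u$ are constant there. By weak continuity, $u$ is constant on $[T^-(\tau),T(\tau)]$. It follows that $v$ is weakly continuous and $v(0)=x$. Each $t\ge a$ belongs to this interval for $\tau=\varphi(t)$, so $v$ and $u$ have the same range. Since $S^a(v(\tau))\subseteq C_{T(\tau)}$, the map $v$ is a descent curve.

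If $f$ has a minimizer, then $T(\tau)=\omega$ for $\tau\ge e_u(a)$. Otherwise $T(\tau)$ eventually exceeds every $t$, so $f(v(\tau))\to\inf f$. In this case a bounded sequence $v(\tau_n)$ with $\tau_n\to+\infty$ would have a weak cluster point in $\bigcap_{\lambda>\inf f}S_\lambda=\emptyset$. Hence $\|v(\tau)\|\to+\infty$. □

COROLLARY 3.6. *Let $f$ be accessible with $\arg\min f\neq\emptyset$. Every descent curve $v$ along which $f$ tends to $\inf f$ converges weakly to $R_\omega v(0)$. This minimizer depends nonexpansively on $v(0)$.*

*Proof.* We have $\iota(v(\tau))\to\omega$, so parts i) and ii) of Theorem 3.1 apply. □

If $f$ is convex, then $\partial f\subseteq N^a$. By Proposition 2.2, the trajectories of [4] starting in $\operatorname{dom}f$ are descent curves. Theorem 3.1 thus recovers these trajectories, though not their time parametrization, and Corollary 3.6 reduces to Bruck's theorem [5]. Baillon's example [3] shows that weak continuity cannot be replaced by norm continuity in Theorem 3.1.

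The next example shows why solutions had to be defined without derivatives.

EXAMPLE 3.1. Choose distinct numbers $p_n\in[\frac13,\frac23]$. Let $\mu_n$ be the law of a number in $[0,1]$ whose binary digits are independent and equal $1$ with probability $p_n$, and let $F_n$ be its distribution function. The measures $\mu_n$ are mutually singular, by the law of large numbers. A dyadic interval of length $2^{-j}$ has $\mu_n$-measure between $3^{-j}$ and $(2/3)^j$. So the functions $F_n$ are equicontinuous, and
$$\inf_n\,(F_n(\lambda)-F_n(\lambda'))>0\qquad\text{for }0\le\lambda'<\lambda\le1.\tag{3.3}$$

On $\ell^2$, let $f(x)=\sup_nF_n^{-1}(n|x_n|)$ if $n|x_n|\le1$ for all $n$, and $f(x)=+\infty$ otherwise. For $0\le\lambda\le1$, the set $S_\lambda=\{x:|x_n|\le F_n(\lambda)/n,\ \forall n\}$ is compact and convex. Suppose that $f(y)<f(x)=\lambda\le1$ and $x'\in\,]x,y]$. By (3.3), there is $c>0$ with $n|x'_n|\le F_n(\lambda)-c$ for all $n$. Equicontinuity then gives $f(x')<\lambda$. Thus $f$ is semistrictly quasiconvex.

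Checking coordinatewise, we see that $v(\tau)=(F_n(1-\tau)/n)_{n\ge1}$, $0\le\tau\le1$, is a descent curve. By mutual singularity, the curve formed by its first $m$ coordinates has length
$$\sum_{n\le m}\frac{F_n(1-\sigma)-F_n(1-\tau)}n$$
on $[\sigma,\tau]$. For $\sigma<\tau$ this tends to infinity with $m$, by (3.3). Hence every nontrivial arc of $v$ has infinite length. By Theorem 3.1 ii), every absolutely continuous solution of (2.3) that starts on this curve is constant.

The countability of $Z$ cannot be dropped from Definition 2.3.

EXAMPLE 3.2. In $L^2(0,1)\times\mathbb R$ consider the sets
$$K_\tau=\{(p,\xi):p\ge\mathbf 1_{]0,\tau[},\ |\xi|\le1\},\qquad0\le\tau\le1.$$
Let $f(x)=1-\max\{\tau:x\in K_\tau\}$ on $K_0$, and $f=+\infty$ elsewhere. Then $f$ is lsc and quasiconvex. If $f(p,\xi)=1-\tau>0$, then $f<1-\tau$ on the segment $](p,\xi),(p+q,\xi)]$, where $q(r)=(r-\tau)^{-1/4}$ for $r>\tau$ and $q(r)=0$ otherwise. So every nonminimal point of the domain has a descent segment.

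Nevertheless, $v_c(\tau)=(\mathbf 1_{]0,\tau[},c\tau)$ is a descent curve from the origin for every $|c|\le\frac14$. Indeed, for $y=(p,\xi)\in K_\tau$, the derivative of $\|v_c(\sigma)-y\|^2$ at almost every $\sigma\in[0,\tau]$ is
$$1-2p(\sigma)+2c(c\sigma-\xi)\le-1+\tfrac58<0.$$

**4. Quasiconvex programming by successive projections.** The implicit discretization of (2.3) is $x_{j-1}-x_j\in N^a(x_j)$. It says exactly that $x_j$ is the projection of $x_{j-1}$ onto one of the sets $C_t$, so it is Moreau's catching-up algorithm [16] for our chain. In section 3 the steps were chosen with care. We now allow arbitrary small steps, assuming that the orbit is norm continuous. This assumption holds in many cases.

PROPOSITION 4.1. *Let $f$ be accessible. An orbit $u$ on $[a,b]$ is norm continuous in each of the following cases:*

*i) Bounded subsets of $C_a$ are relatively compact.*

*ii) $f$ is even.*

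*iii) There is $z\in C_b$ such that each bounded subset of $C_a$ lies in $z+M(C_b-z)$ for some $M\ge1$.*

*Proof.* The map $u$ is bounded, weakly continuous and right continuous in norm. This settles i), and in the other cases it suffices to show that left limits exist in norm. For $s\le t$, let $G$ be the affine function in the proof of Lemma 3.3.

In case ii), $G(-u(t))\le0$, so $\|u(t)-u(s)\|^2=-G(u(t))\le-2G(0)$. In case iii), choose $M$ for the range of $u$. Then $\|u(t)-u(s)\|^2=G(u(s))\le-(M-1)G(z)$. In both cases $\|u(t)-u(s)\|^2$ is bounded by the decrease, between $s$ and $t$, of a fixed nonnegative nonincreasing function. The Cauchy criterion applies. □

Condition iii) holds for every $b\ne\omega$ if $f$ is convex or satisfies ii) or iii) of Proposition 2.4.

THEOREM 4.2. *Let $f$ be accessible, let $x\in C_a$, and suppose that $t\mapsto R_tx$ is norm continuous on $[a,b]$. For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $a=t_0<t_1<\dots<t_m\le b$ and the points*
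$$x_0=x,\qquad x_j=P_{C_{t_j}}x_{j-1}$$
*satisfy $\|x_j-x_{j-1}\|\le\eta$ for all $j$, then $\|x_j-R_{t_j}x\|\le\varepsilon$ for all $j$.*

We deduce this from a stability property of orbits.

LEMMA 4.3. *Let $f$ be accessible and let $u$ be a norm continuous orbit on $[a,b]$. Let $u_n:[a,b]\to H$ satisfy $u_n(a)\to u(a)$. Suppose that for each $t$ the weak cluster points of $(u_n(t))$ belong to $C_t$, and that*
$$\limsup_n\big(\|u_n(t)-y\|-\|u_n(s)-y\|\big)\le0\qquad\text{for all }s\le t\text{ and }y\in C_t.$$
*Then $u_n(t)\to u(t)$ for every $t$.*

*Proof.* Taking $s=a$ shows that each sequence $(u_n(t))$ is bounded. Fix a free ultrafilter on $\mathbb N$ and take limits along it. Let $p(t)\in C_t$ be the weak limit of $u_n(t)$, and put
$$\Lambda(t,y)=\lim\|u_n(t)-y\|^2=\|p(t)-y\|^2+\lim\|u_n(t)-p(t)\|^2.$$
For $s\le t$, the function $\Lambda(t,\cdot)-\Lambda(s,\cdot)$ is affine and nonpositive on $C_t$. Hence $e(t)=\sum_{k:\,z_k\in C_t}w_k\Lambda(t,z_k)$ is nonincreasing, with $e(a)=e_u(a)$, and the proof of Lemma 3.3 applies to $\Lambda$ and $e$.

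Fix $\delta>0$ and set $\Phi(t)=\Lambda(t,u(t))+\delta e(t)$. If $s\le t$ and $u(s)\in C_t^\delta$, then
$$\Lambda(t,u(t))\le\Lambda(t,u(s))\le\Lambda(s,u(s))+\delta(e(s)-e(t)).$$
The first inequality holds because $u$ is a Fejér map and $p(t)\in C_t$. With Lemma 3.2, this gives the first assumption of Lemma 2.5. The second follows from norm continuity of $u$, since for $s<t$
$$\Lambda(t,u(t))^{1/2}\le\Lambda(s,u(t))^{1/2}\le\Lambda(s,u(s))^{1/2}+\|u(t)-u(s)\|.$$
Thus $\Lambda(t,u(t))\le\Phi(a)=\delta e_u(a)$. Since $\delta$ and the ultrafilter are arbitrary, the lemma follows. □

*Proof.* (of Theorem 4.2) Write $u(t)=R_tx$. Suppose that for some $\varepsilon$ the conclusion fails for a sequence of schemes with $\eta=\eta_n\to0$. For the $n$th scheme, define $u_n(a)=x$, $u_n=x_j$ on $]t_{j-1},t_j]$, and $u_n(t)=R_tx_m$ for $t\in\,]t_m,b]$. Then $u_n(t)\in C_t$, and
$$\|u_n(t)-y\|\le\|u_n(s)-y\|+\eta_n\qquad\text{for all }s\le t\text{ and }y\in C_t,\tag{4.1}$$
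because only the last projection involved can increase the distance to $y$. By Lemma 4.3, $u_n\to u$ pointwise.

By compactness, there are $a=s_0\le\dots\le s_q=b$ such that $u$ has oscillation at most $\varepsilon/2$ on each $[s_i,s_{i+1}]$. For $t$ in this interval, (4.1) with $y=u(t)$ gives
$$\|u_n(t)-u(t)\|\le\|u_n(s_i)-u(s_i)\|+\varepsilon/2+\eta_n.$$
So $\|u_n-u\|\le\varepsilon$ on $[a,b]$ for large $n$, a contradiction. □

One might hope that, without accessibility, the projection method would still select one descent curve among the many. It does not.

THEOREM 4.4. *There exist a lsc quasiconvex function $f$ on a separable Hilbert space and a point $x\in\operatorname{dom}f$ with the following properties.*

*i) $\operatorname{dom}f$ is compact, $0=\min f\le f\le1$ on it, and every local minimizer in $\operatorname{dom}f$ is global.*

*ii) The sequence $y_n=P_{S_0}P_{S_{1/n}}\cdots P_{S_{(n-1)/n}}x$ does not converge, even weakly, although the largest step in this product tends to zero.*

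*iii) Two norm continuous descent curves start at $x$ and end at different minimizers.*

*Proof.* Let $\phi:\mathbb R\to[0,1]$ equal $1$ on $]-\infty,-16]$, equal $0$ on $[16,+\infty[$, and be affine on $[-16,16]$. Put
$$\psi=\tfrac12\mathbf 1_{]-\infty,1/8]}+\tfrac12\phi,\qquad h_m=512^{-m}\quad(m\ge1).$$
In $H=L^2(-1,2)\times\mathbb R$ consider, for $0\le\tau\le1$, the curves
$$\gamma_m(\tau)=\Big(\psi\Big(\frac{\cdot-\tau}{h_m}\Big),\,(-1)^m\frac\tau8\Big),\qquad\gamma^\pm(\tau)=\Big(\mathbf 1_{]-1,\tau]},\,\pm\frac\tau8\Big).$$
Since $\psi$ decreases from $1$ to $0$, we have $\|\gamma_m(\tau)-\gamma_m(\sigma)\|^2\le2|\tau-\sigma|$. Also, $\gamma_m$ converges uniformly to $\gamma^+$ along even $m$ and to $\gamma^-$ along odd $m$. Hence the sets
$$K_\tau=\overline{\operatorname{co}}\,\{\gamma_l(\sigma):l\ge1,\ \tau\le\sigma\le1\}$$
are compact and nonincreasing, and the Hausdorff distance between $K_\sigma$ and $K_\tau$ is at most $(2|\tau-\sigma|)^{1/2}$.

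Define $f(y)=1-\max\{\tau:y\in K_\tau\}$ on $K_0$, and $f=+\infty$ elsewhere. Then $S_\lambda=K_{1-\lambda}$ for $0\le\lambda\le1$, and $S_\lambda^<$ is dense in $S_\lambda$ for $\lambda>0$. This proves i). We take $x=\gamma^+(0)=\gamma^-(0)$. The steps in ii) are then at most $(2/n)^{1/2}$.

The main point is that each $\gamma_m$ is an exact trajectory of the projection method with mesh $h_m$:
$$\gamma_m(\tau)=P_{K_\tau}\gamma_m(\tau-h_m)\qquad(h_m\le\tau\le1).\tag{4.2}$$
To prove (4.2), we must show that for all $l\ge1$ and $\sigma\in[\tau,1]$ the number
$$Q=h_m^{-1}\langle\gamma_m(\tau)-\gamma_m(\tau-h_m),\,\gamma_l(\sigma)-\gamma_m(\tau)\rangle$$
is nonnegative. Put $k(r)=\psi(r)-\psi(r+1)$ and $q=h_m/h_l$. The function $k$ is a probability density supported in $[-17,16]$. A change of variables and the monotonicity of $\psi$ give
$$Q\ge\int k(r)\psi(qr)\,dr-\int k\psi+\frac{(-1)^{m+l}\sigma-\tau}{64}.\tag{4.3}$$
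If $l=m$, the right-hand side is $(\sigma-\tau)/64\ge0$.

Suppose that $l\ne m$. Write $k=\frac12(k_1+k_2)$, where $k_1=\mathbf 1_{]-7/8,1/8]}$ and $k_2(r)=\phi(r)-\phi(r+1)$. The function $k_2$ is a probability density, bounded by $1/32$ and symmetric about $-1/2$. Hence $\int k^2\le\frac14(1+\frac3{32})$. Integrating the identity $\psi(r)^2-\psi(r+1)^2=2k(r)\psi(r)-k(r)^2$, we obtain
$$\int k\psi=\frac12+\frac12\int k^2\le\frac{163}{256}.$$

If $l>m$, then $q\ge512$, so $\psi(qr)=1$ for $r\le-1/32$. Therefore
$$\int k(r)\psi(qr)\,dr\ge\frac12\Big(\frac78-\frac1{32}\Big)+\frac14=\frac{172}{256}.$$
If $l<m$, then $qr\le1/32$ on the support of $k$. The same integral is then at least $\psi(1/32)=\frac34-\frac1{2048}>\frac{172}{256}$. The last term in (4.3) is at least $-8/256$. So $Q\ge1/256$ in both cases, and (4.2) is proved.

Now let $n=512^m$. By (4.2) and the nonexpansiveness of projections,
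$$\|y_n-\gamma_m(1)\|\le\|x-\gamma_m(0)\|\to0.$$
Thus $(y_n)$ has the two different norm cluster points $\gamma^+(1)$ and $\gamma^-(1)$. This proves ii).

Finally, let $\sigma\le\tau$ and $y\in K_\tau$. By (4.2), $\|\gamma_m(jh_m)-y\|$ is nonincreasing in the integer $j$ for $0\le jh_m\le\tau$. Passing to the limit along even or odd $m$ gives $\|\gamma^\pm(\tau)-y\|\le\|\gamma^\pm(\sigma)-y\|$. Since $\gamma^\pm(\tau)\in K_\tau$, we have $S^a(\gamma^\pm(\tau))\subseteq K_\tau$. Hence $\gamma^+$ and $\gamma^-$ are descent curves, which proves iii). □
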